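\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amsfonts,natbib}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem*{remarks}{Remarks}
\newtheorem*{remark}{Remark}

\newcommand{\ev}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Hc}{\mathcal{H}}

\title{\large A Short Proof of Stochastic Equicontinuity\\
in Nonlinear Time Series Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
I give a short, self-contained proof of Hagemann's stochastic equicontinuity
theorem for functions of iid inputs. The proof needs no moment inequality for
the time series itself, only an elementary bound for independent variables. It
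also covers exponentially large function classes. A counterexample shows that a
uniformity condition implicit in the original proof, which I weaken, cannot be
removed.
\end{abstract}

\section{Introduction}

Limit theory for estimators with non-smooth objective functions usually rests on
stochastic equicontinuity of an empirical process. \citet{andrewspollard1994}
establish this property under strong mixing, and \citet{hagemann2014} replaces
mixing by a coupling condition. His proof has two layers. The first is a moment
inequality for dependent sums, obtained by estimating mixed moments of every
order and inserting the estimates into a combinatorial induction of Andrews and
Pollard. The second is their three-part chaining argument, which ends with a
separate comparison of pairs. Related results divide the work in the same way.
\citet{benhariz2005}, \citet{dehlingetal2014}, and \citet{dedeckeretal2026} start
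from Rosenthal-type inequalities for dependent sums. \citet{pr2022a,pr2022b} use
martingale methods to derive maximal inequalities under functional dependence.
They allow slowly decaying dependence and large classes, but require H\"older
continuity of the functions or of their one-step conditional expectations.

This paper shows that the first layer can be dispensed with and the second
reduced to one telescoping sum. The time series is
\begin{equation}\label{eq:model}
\xi_i=\xi(\varepsilon_i,\varepsilon_{i-1},\varepsilon_{i-2},\dots),
\end{equation}
with iid inputs $(\varepsilon_i)_{i\in\mathbb Z}$ and a measurable map $\xi$. The
idea is to approximate a function and to shorten its memory in the same step. At
level $j$ of the chain, I use brackets of size $6^{-j}$ and average out all but
the latest $2^j$ inputs. Every link then splits into $2^j$ sums of independent
variables, and the largest link is of order $(4/5)^j$ at most. These bounds are
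summable, which gives the theorem. No result from empirical process theory or
from the theory of dependent variables is invoked.

The individual devices are known. Conditioning on finitely many inputs is
classical \citep[Section 21]{billingsley1968}, and \citet{berkesetal2009} apply
$m$-dependent approximations to empirical distribution functions. Splitting an
$m$-dependent sum into residue classes appears in \citet{hoeffding1963}, and the
exponential estimate applied to the pieces is the usual one behind Bernstein's
inequality. Block lengths that change along a chain occur in
\citet{doukhanetal1995} and \citet{pr2022a}.
\citet{dehlingetal2009,dehlingetal2014} chain through well-behaved substitutes for
the functions of interest. The use of a bracket to end the chain near scale
$n^{-1/2}$ follows \citet{andrewspollard1994}. My contribution is to combine these
devices so that no inequality for the original dependent sums has to be proved.

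Throughout, $\Vert X\Vert_p=(\ev|X|^p)^{1/p}$, a star on $\prob$ or $\ev$ marks
outer probability or expectation, and $|\Hc|$ is the number of elements of a set
$\Hc$.

\section{Stochastic Equicontinuity via Brackets with Finite Memory}

Let $\F$ be a class of measurable real functions, and write
\[
\nu_nf=n^{-1/2}\sum_{i=1}^n\bigl(f(\xi_i)-\ev f(\xi_0)\bigr),
\qquad \rho(f)=\Vert f(\xi_0)\Vert_2 .
\]
\emph{Stochastic equicontinuity} of $\nu_n$ on $\F$ means that, for each $\eta>0$,
\begin{equation}\label{eq:equi}
\lim_{\delta\downarrow0}\limsup_{n\to\infty}
\prob^*\biggl(\sup_{f,g\in\F:\rho(f-g)<\delta}|\nu_n(f-g)|>\eta\biggr)=0 .
\end{equation}

A system of $\delta$-brackets consists of centers $f_1,\dots,f_N\in\F$ and
measurable bounds $b_1,\dots,b_N$ with $\rho(b_k)\le\delta$, such that each
$f\in\F$ satisfies $|f-f_k|\le b_k$ for some $k$. The bracketing number
$N(\delta,\F)$ is the least possible $N$. Fix a system of this size for each
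$\delta$. Dependence is measured by coupling, as in \citet{wu2005}: take an
independent copy $(\varepsilon_i^*)$ of the inputs and put
$\xi_m'=\xi(\varepsilon_m,\dots,\varepsilon_1,\varepsilon_0^*,\varepsilon_{-1}^*,\dots)$.

\begin{assumption}\label{as}
The class $\F$ is uniformly bounded and has finite bracketing numbers. There are
$\alpha\in(0,1)$, $p>0$, and finite constants $K(\delta)\ge1$ such that
\begin{enumerate}
\item[\upshape(i)]
$\sup_{f\in\F}\Vert f(\xi_m)-f(\xi_m')\Vert_p=O(\alpha^m)$ as $m\to\infty$;
\item[\upshape(ii)]
$\max_{k\le N(\delta,\F)}\Vert b_k(\xi_m)-b_k(\xi_m')\Vert_p\le K(\delta)\alpha^m$
for all $m\ge1$ and $\delta>0$;
\item[\upshape(iii)]
$K(\delta)$ is bounded or, more generally, $\log K(\delta)=O(\delta^{-1/3})$ as
$\delta\downarrow0$.
\end{enumerate}
\end{assumption}

\begin{remark}
Parts (i) and (ii) are Hagemann's assumption. He writes (ii) as an $O(\alpha^m)$
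bound for each $\delta$ and does not say how the implied constant may vary with
$\delta$. His proof treats it as bounded: the constant in his moment lemma is the
same for all brackets, and the Andrews--Pollard argument applies that lemma to
brackets that shrink as $n$ grows. Part (iii) makes this requirement explicit and
weakens it. Some requirement of this kind is unavoidable, because the theorem is
false without one (Proposition~\ref{prop}). \citet{dehlingetal2014} impose a
similar growth condition on the norms of their brackets.
\end{remark}

The first assertion below is Theorem 1 of \citet{hagemann2014}. The second is
stronger and has the same proof, which is given in the Appendix.

\begin{theorem}\label{thm}
Let Assumption~\ref{as} hold, and let $\gamma>0$ and an even integer $Q\ge2$
satisfy $\int_0^1x^{-\gamma/(2+\gamma)}N(x,\F)^{1/Q}\,dx<\infty$. Then each
$\epsilon>0$ admits a $\delta>0$ with
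\begin{equation}\label{eq:main}
\limsup_{n\to\infty}
\ev^*\biggl(\sup_{f,g\in\F:\rho(f-g)<\delta}|\nu_n(f-g)|\biggr)^Q<\epsilon .
\end{equation}
The same is true, for every $Q>0$, if the integral condition is weakened to
\begin{equation}\label{eq:entropy}
\log N(\delta,\F)=O(\delta^{-1/3})\qquad\text{as }\delta\downarrow0 .
\end{equation}
\end{theorem}

\begin{remarks}
(i) Markov's inequality turns \eqref{eq:main} into \eqref{eq:equi}.
(ii) The integral condition forces the bracketing numbers to grow at most
polynomially, whereas \eqref{eq:entropy} allows them to grow exponentially in
$\delta^{-1/3}$. The exponent is chosen for convenience.
(iii) The brackets need not be minimal. The proof works for any systems that
satisfy Assumption~\ref{as} and whose sizes obey \eqref{eq:entropy}.
\end{remarks}

The next result shows that $K(\delta)$ cannot be left unrestricted.

\begin{proposition}\label{prop}
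There are a time series \eqref{eq:model} and a class $\F$ of indicator functions
with $N(\delta,\F)=\lceil\delta^{-2}\rceil$ for which parts {\upshape(i)} and
{\upshape(ii)} of Assumption~\ref{as} hold and the bracketing integral converges
with $\gamma=1$ and $Q=4$, but \eqref{eq:equi} fails.
\end{proposition}

In applications, the calculation that verifies (ii) typically gives a bounded
$K(\delta)$ at no extra cost. Hagemann's leading example illustrates this.

\begin{example}[Quantilograms]
The quantilogram of \citet{lintonwhang2007} at level $\tau\in(0,1)$ and lag $d$
leads to $\xi_i=(X_{i-d},X_i)^\top$ and
$f_\theta(\xi_i)=(\tau-1\{X_{i-d}<\theta\})(\tau-1\{X_i<\theta\})$, with $\theta$
in a compact interval. Let $X_i$ have the form \eqref{eq:model} and a Lipschitz
distribution function, and let $\Vert X_m-X_m'\Vert_q=O(\beta^m)$ for some $q>0$
and $\beta\in(0,1)$. Uniformly in $t$,
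\begin{align*}
\prob\bigl(1\{X_m<t\}\ne1\{X_m'<t\}\bigr)
&\le\prob(|X_m-t|\le\beta^{m/2})+\prob(|X_m-X_m'|>\beta^{m/2})\\
&=O(\beta^{m/2}+\beta^{mq/2}).
\end{align*}
A grid $(t_k)$ with spacing of order $\delta^2$ gives $O(\delta^{-2})$ brackets
with bounds $1\{t_{k-1}\le X_{i-d}<t_k\}+1\{t_{k-1}\le X_i<t_k\}$. Each bound is a
signed sum of four indicators of half-lines, however fine the grid. The display
therefore verifies Assumption~\ref{as} with $p=1$ and a constant $K(\delta)$.
\end{example}

\begin{thebibliography}{}

\bibitem[Andrews and Pollard(1994)]{andrewspollard1994}
Andrews, D.~W.~K. and D.~Pollard (1994).
An introduction to functional central limit theorems for dependent stochastic
processes. \emph{International Statistical Review 62}, 119--132.

\bibitem[Ben~Hariz(2005)]{benhariz2005}
Ben~Hariz, S. (2005).
Uniform CLT for empirical process.
\emph{Stochastic Processes and their Applications 115}, 339--358.

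\bibitem[Berkes et~al.(2009)]{berkesetal2009}
Berkes, I., S.~H\"ormann, and J.~Schauer (2009).
Asymptotic results for the empirical process of stationary sequences.
\emph{Stochastic Processes and their Applications 119}, 1298--1324.

\bibitem[Billingsley(1968)]{billingsley1968}
Billingsley, P. (1968).
\emph{Convergence of Probability Measures}. Wiley.

\bibitem[Dedecker et~al.(2026)]{dedeckeretal2026}
Dedecker, J., M.~Kroll, F.~Merlev\`ede, and M.~Wendler (2026).
The empirical process of strongly mixing data. \texttt{arXiv:2612.26461}.

\bibitem[Dehling et~al.(2014)]{dehlingetal2014}
Dehling, H., O.~Durieu, and M.~Tusche (2014).
Approximating class approach for empirical processes of dependent sequences
indexed by functions. \emph{Bernoulli 20}, 1372--1403.

\bibitem[Dehling et~al.(2009)]{dehlingetal2009}
Dehling, H., O.~Durieu, and D.~Voln\'y (2009).
New techniques for empirical processes of dependent data.
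\emph{Stochastic Processes and their Applications 119}, 3699--3718.

\bibitem[Doukhan et~al.(1995)]{doukhanetal1995}
Doukhan, P., P.~Massart, and E.~Rio (1995).
Invariance principles for absolutely regular empirical processes.
\emph{Annales de l'I.H.P. Probabilit\'es et Statistiques 31}, 393--427.

\bibitem[Hagemann(2014)]{hagemann2014}
Hagemann, A. (2014).
Stochastic equicontinuity in nonlinear time series models.
\emph{Econometrics Journal 17}, 188--196. My references are to the version at
\texttt{arXiv:1206.2385}.

\bibitem[Hoeffding(1963)]{hoeffding1963}
Hoeffding, W. (1963).
Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association 58}, 13--30.

\bibitem[Linton and Whang(2007)]{lintonwhang2007}
Linton, O. and Y.-J. Whang (2007).
The quantilogram: With an application to evaluating directional predictability.
\emph{Journal of Econometrics 141}, 250--282.

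\bibitem[Phandoidaen and Richter(2022a)]{pr2022a}
Phandoidaen, N. and S.~Richter (2022a).
Empirical process theory for locally stationary processes.
\emph{Bernoulli 28}, 453--480.

\bibitem[Phandoidaen and Richter(2022b)]{pr2022b}
Phandoidaen, N. and S.~Richter (2022b).
Empirical process theory for nonsmooth functions under functional dependence.
\emph{Electronic Journal of Statistics 16}, 3385--3429.

\bibitem[Wu(2005)]{wu2005}
Wu, W.~B. (2005).
Nonlinear system theory: Another look at dependence.
\emph{Proceedings of the National Academy of Sciences 102}, 14150--14154.

\end{thebibliography}

\appendix
\section*{Appendix}
\section{Proofs}

Regard each function of $\xi_i$ as a function of the sequence
$(\varepsilon_i,\varepsilon_{i-1},\dots)$. For any bounded measurable function $h$
of this sequence, $\ev h$, $\Vert h\Vert_Q$, and $\rho(h)=\Vert h\Vert_2$ refer to
$h(\varepsilon_0,\varepsilon_{-1},\dots)$, and
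$\nu_nh=n^{-1/2}\sum_{i=1}^n(h(\varepsilon_i,\varepsilon_{i-1},\dots)-\ev h)$. Say
that $h$ has \emph{memory} $m$ if it depends only on its first $m$ arguments.

\begin{proof}[Proof of Theorem~\ref{thm}]
Since $N(\cdot,\F)$ is nonincreasing, the bracketing integral is at least
$\delta N(\delta,\F)^{1/Q}$ for each $\delta\le1$. Its convergence thus implies
\eqref{eq:entropy}, and it suffices to prove the second assertion. By Jensen's
inequality we may take $Q$ to be an integer with $Q\ge\max\{2,p\}$. Choose $B$ with
$|f|\le B/2$ for all $f\in\F$ and replace each $b_k$ by $\min\{|b_k|,B\}$, which
preserves all hypotheses. Enlarge $K(\delta)$ so that it also serves as the
constant in Assumption~\ref{as}(i). As $6^{1/3}<2$, the numbers
$N_j=N(6^{-j},\F)$ and $K_j=K(6^{-j})$ satisfy
\begin{equation}\label{eq:growth}
\log N_j+\log K_j=o(2^j).
\end{equation}

\emph{Step 1: Shorten the memory of the brackets.}
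Let $(f_k,b_k)_{k\le N_j}$ be the $6^{-j}$-brackets, and let $P_jh$ be $h$ with all
but its first $m=2^j$ arguments integrated out. If $h$ is one of the $f_k$ or
$b_k$, then the value of $h-P_jh$ at $(\varepsilon_m,\varepsilon_{m-1},\dots)$ is
the conditional expectation of $h(\xi_m)-h(\xi_m')$ given these inputs. Hence
\[
\Vert h-P_jh\Vert_Q^Q\le\ev|h(\xi_m)-h(\xi_m')|^Q
\le B^{Q-p}\bigl(K_j\alpha^{2^j}\bigr)^p .
\]
By \eqref{eq:growth}, the total error
$r_j=\sum_{k\le N_j}(|f_k-P_jf_k|+|b_k-P_jb_k|)$ therefore satisfies
$\Vert r_j\Vert_Q\le6^{-j}$ for large $j$. For each $f\in\F$ pick $k$ with
$|f-f_k|\le b_k$, and set $\pi_jf=P_jf_k$ and $\Delta_jf=P_jb_k$. Averaging does
not increase $\rho$, so for large $j$
\begin{equation}\label{eq:bracket}
|f-\pi_jf|\le\Delta_jf+r_j\quad\text{pointwise},
\qquad\rho(\Delta_jf+r_j)\le2\cdot6^{-j}.
\end{equation}

\emph{Step 2: Bound the links.}
Let $\Hc_j$ consist of all functions
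\[
\Delta_jf,\qquad\pi_jf-\pi_{j-1}f,\qquad\pi_jf-\pi_jg,
\]
where $f,g\in\F$ and $\rho(f-g)<6^{-j}$. They have memory $2^j$, are bounded by
$B$, and number at most $N_j+N_jN_{j-1}+N_j^2$. By \eqref{eq:growth} and
\eqref{eq:bracket}, there is a $j_0$ such that $|\Hc_j|\le\exp(2^j)$ and
$\rho(h)\le14\cdot6^{-j}\le5^{-j}$ for all $j\ge j_0$ and $h\in\Hc_j$. Define
$J=J(n)$ by $5^J\le\sqrt n<5^{J+1}$ and put $M_j=\max_{h\in\Hc_j}|\nu_nh|$.
Lemma~\ref{lem} below, with $m=2^j$ and $\sigma=5^{-j}$, gives
\begin{equation}\label{eq:links}
\Vert M_j\Vert_Q\le C(4/5)^j,\qquad j_0\le j\le J,
\end{equation}
where neither $C$ nor $j_0$ depends on $n$.

\emph{Step 3: Add up.}
If $|u|\le v$, then $|\nu_nu|\le\nu_nv+2\sqrt n\,\ev v$. For large $n$ and all
$f\in\F$, \eqref{eq:bracket} thus yields
\[
|\nu_n(f-\pi_Jf)|\le M_J+R_n,\qquad R_n=|\nu_nr_J|+4\sqrt n\,6^{-J}.
\]
The triangle inequality gives $\Vert\nu_nr_J\Vert_Q\le2\sqrt n\Vert r_J\Vert_Q$, so
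$\Vert R_n\Vert_Q\le30(5/6)^J\to0$. Fix $l\ge j_0$ and take $n$ so large that
$J>l$. Write $f=\pi_lf+\sum_{j=l+1}^J(\pi_jf-\pi_{j-1}f)+(f-\pi_Jf)$, do the same
for $g$, and subtract to obtain
\[
\sup_{f,g\in\F:\rho(f-g)<6^{-l}}|\nu_n(f-g)|\le4\sum_{j=l}^JM_j+2R_n .
\]
The right side is measurable, and by \eqref{eq:links} its $Q$-norm is at most
$20C(4/5)^l+o(1)$ as $n\to\infty$. Hence \eqref{eq:main} holds with
$\delta=6^{-l}$ once $l$ is large enough.
\end{proof}

\begin{lemma}\label{lem}
Let $\Hc$ be a set of at most $e^m$ functions $h$ with memory $m$, $|h|\le B$, and
$\rho(h)\le\sigma$, where $\sigma\ge n^{-1/2}$. Then, for each integer $Q\ge1$,
\[
\Bigl\Vert\max_{h\in\Hc}|\nu_nh|\Bigr\Vert_Q\le Cm^2\sigma ,
\]
with a constant $C$ determined by $B$ and $Q$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem}]
Group the terms of $\nu_nh/\sigma$ by the residue of $i$ modulo $m$ to get
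$\nu_nh/\sigma=S_1(h)+\dots+S_m(h)$. Terms in the same group use disjoint sets of
inputs. Each $S_a(h)$ is therefore a sum of at most $n$ independent centered
variables, each bounded by $2B$ and of variance at most $1/n$. With $c=e^{2B}$ we
have $e^y\le1+y+cy^2$ for $|y|\le2B$, so
$\ev e^{\pm S_a(h)}\le(1+c/n)^n\le e^c$. For $S=\max_{a,h}|S_a(h)|$, Jensen's
inequality now gives
\[
\ev e^{S/m}\le\bigl(\ev e^S\bigr)^{1/m}\le\bigl(2m|\Hc|e^c\bigr)^{1/m}\le e^{2+c}.
\]
Thus $\ev(S/m)^Q\le Q!\,e^{2+c}$, and the claim follows from
$|\nu_nh|\le\sigma mS$.
\end{proof}

Theorem~\ref{thm} is now fully proved. The remaining argument serves only to show
that Assumption~\ref{as}(iii) cannot be omitted.

\begin{proof}[Proof of Proposition~\ref{prop}]
The series will be uniformly distributed, with late digits that almost never
change. Let $\varepsilon_i=(U_{i,j},V_{i,j})_{j\ge2}$ have independent entries,
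with $U_{i,j}$ uniform on $[0,1]$ and $V_{i,j}$ uniform on $\{0,\dots,j-1\}$. (Such
an array can be generated from one real random variable.) Put $L_j=(j!)^3$, let
$T(i,j)$ be the latest maximizer of $U_{t,j}$ over $i-L_j<t\le i$, and define
\[
D_{i,j}=V_{T(i,j),j},\qquad\xi_i=\sum_{j\ge2}\frac{D_{i,j}}{j!}.
\]
This series has the form \eqref{eq:model}. For fixed $i$, the factorial-base digits
$D_{i,j}$ are independent and uniform, so $\xi_i$ is uniform on $[0,1]$. Let
$\F=\{1_{\{s\}}:s\in[0,1]\}$. Each member vanishes almost surely, so
Assumption~\ref{as}(i) holds and $\rho(f-g)=0$ for all $f,g\in\F$.

In any system of $N$ brackets of size $\delta$, we have $\max_kb_k(s)\ge1$ unless
$1_{\{s\}}$ is a center. Hence $1\le\sum_k\rho(b_k)^2\le N\delta^2$. The value
$N=\lceil\delta^{-2}\rceil$ is attained by $f_k=1_{\{k/N\}}$ and
$b_k=1_{[(k-1)/N,\,k/N]}$. For $\gamma=1$ and $Q=4$, the integrand of the
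bracketing integral is thus $O(x^{-5/6})$. The endpoints $k/N$ are multiples of
$1/N!$, so $b_k(\xi_i)$ is almost surely determined by the digits $D_{i,j}$ with
$j\le N$. It follows that $b_k(\xi_m)=b_k(\xi_m')$ almost surely for $m\ge L_N$.
Assumption~\ref{as}(ii) therefore holds for any $\alpha$ and $p$, with
$K(\delta)=\alpha^{-L_N}$.

Now let $n=(J!)^3$ with $J\to\infty$. The event $T(i,j)\ne T(i+1,j)$ requires the
maximum of $U_{t,j}$ over $i-L_j<t\le i+1$ to lie at one end of this range, which
has probability $2/(L_j+1)$. The probability that some digit with $j>J$ changes
between periods $1$ and $n$ is consequently at most
\[
2n\sum_{j>J}L_j^{-1}\le2\sum_{j>J}j^{-3}\to0 .
\]
If no such digit changes, then $\xi_1,\dots,\xi_n$ take at most $J!$ distinct
values, and some value $s$ occurs at least $n/J!$ times. For any $s'\in[0,1]$ that
does not occur, $\nu_n(1_{\{s\}}-1_{\{s'\}})\ge\sqrt n/J!=n^{1/6}$. Along this
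subsequence, and for every $\delta>0$, the supremum in \eqref{eq:equi} is at least
$n^{1/6}$ with probability tending to one.
\end{proof}

\end{document}
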